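# A Short Convergence Proof For The Golden Ratio Algorithm With Backward Inertial Step

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J20, 49J40, 65K15

**Keywords:** Variational inequalities; Quasi-monotone; Golden Ratio Algorithm; Weak convergence; Strong convergence

**Abstract.** We give a short proof of the theorem of Izuchukwu and Shehu that the adaptive Golden Ratio Algorithm with a backward inertial step converges weakly in a real Hilbert space. The parameters and hypotheses are theirs: the operator is continuous and quasi-monotone, and the Minty problem has a solution; on the feasible set, the operator is Lipschitz continuous on bounded subsets, has no zero, and has a weakly sequentially lower semicontinuous norm. The inertial step is handled by the convexity of one quadratic function, and the weak cluster points are identified by maximizing a linear functional over a ball. No case distinctions are needed. Their strong convergence theorem for Lipschitz continuous, strongly pseudo-monotone operators follows from the same estimate.

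## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\mathcal P:H\to H$ is continuous. We study the Variational Inequality Problem (VIP)

$$\text{find } z\in C \text{ such that } \langle \mathcal Pz,u-z\rangle\ge 0,\quad \forall u\in C. \tag{1}$$

For a monotone and Lipschitz continuous $\mathcal P$, the classical method is Korpelevich's extragradient iteration [1]:

$$\begin{cases} y_k=P_C(x_k-\lambda_k\mathcal Px_k),\\ x_{k+1}=P_C(x_k-\lambda_k\mathcal Py_k).\end{cases} \tag{2}$$

Each step costs two projections and two values of $\mathcal P$. Popov's method [2] saves one value of $\mathcal P$, and Tseng's method [3] saves one projection. Malitsky's Golden Ratio Algorithm [4] saves both:

$$\begin{cases} x_k=(1-\delta)y_k+\delta x_{k-1},\\ y_{k+1}=P_C(x_k-\lambda_k\mathcal Py_k).\end{cases} \tag{3}$$

Its step sizes can be chosen adaptively, without a line search.

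### Related results

Liu and Yang [5] proved weak convergence results for extragradient-type methods with quasi-monotone operators. Izuchukwu and Shehu [6] added a backward inertial step to (3) and proved weak convergence in the quasi-monotone setting [6, Theorem 3.8]. That theorem is our subject, and we know of no earlier proof of it other than the one in [6].

That proof occupies formulas (17)–(61) of [6]. It expands the inertial terms explicitly, and then treats negative and zero inertia separately. Next, following [5], it identifies the weak cluster points through two nested case distinctions and a perturbed sequence of test points. Versions of this last argument also appear in [7, proof of Theorem 4.1] and [8, Lemma 3.6].

Other analyses of (3), with wider parameter ranges, are due to Alacaoglu, Böhm and Malitsky [9] and to Soe, Tam and Vetrivel [10]. They do not treat the inertial quasi-monotone problem of [6].

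### Our contributions

We prove [6, Theorem 3.8] with its hypotheses, parameter range and step size rule unchanged (Theorem 3.7). The simplifications are as follows.

- **The inertial step is one application of Jensen's inequality.** The two terms containing the inertial point together form a convex function of that point. They need not be expanded, and no inertial remainder has to be tracked.
- **One inequality, with one dissipation term, gives all the asymptotic information.** The term $\|x_k-y_k\|^2$ controls all differences of consecutive iterates, whether or not the inertia is zero.
- **Quasi-monotonicity is used once, on a ball.** If a weak cluster point violates the Minty inequality at $u$, then $r\|\mathcal Py_k\|\le\langle\mathcal Py_k,y_k-u\rangle$ along a subsequence, for some $r>0$. This bound replaces the nested cases and the perturbed sequence.

We also recover the strong convergence theorem [6, Theorem 3.11] for Lipschitz continuous, strongly pseudo-monotone operators (Theorem 3.9).

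Several ingredients are not ours. The step size bounds and the pairing of two consecutive projection inequalities are Malitsky's [4], and the energy is that of [6]. The ball argument is a sequential form of a classical observation on quasi-monotone operators at points where they do not vanish [11,12]. A similar ball estimate is used for quasiconvex subgradient methods [13]. Everything needed from these sources is proved below.

### Organization

- Section 2 collects definitions and two quoted results.
- Section 3 states the algorithm and proves weak and strong convergence.
- Section 4 concludes.

The algorithm is unchanged, so we refer to [6, Section 4] for numerical experiments.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The operator $\mathcal P$ is

(i) *quasi-monotone on $H$* if, for all $u,v\in H$,
$$\langle\mathcal Pu,v-u\rangle>0\implies\langle\mathcal Pv,v-u\rangle\ge0;$$

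(ii) *$\eta$-strongly pseudo-monotone on $C$*, where $\eta>0$, if, for all $u,v\in C$,
$$\langle\mathcal Pu,v-u\rangle\ge0\implies\langle\mathcal Pv,v-u\rangle\ge\eta\|v-u\|^2.$$

Let $S$ be the solution set of (1), and let

$$S_D:=\{z\in C:\ \langle\mathcal Pu,u-z\rangle\ge0,\ \forall u\in C\} \tag{4}$$

be the set of Minty solutions. Then $S_D\subset S$: replace $u$ by $z+t(u-z)$ in (4), divide by $t$, and let $t\downarrow0$.

The metric projection $P_C$ satisfies

$$\langle x-P_Cx,v-P_Cx\rangle\le0,\quad\forall x\in H,\ v\in C. \tag{5}$$

**Lemma 2.1** (Opial [14]). *Let $X\subset H$ be nonempty. Suppose that $\lim_k\|y_k-z\|$ exists for each $z\in X$, and that all weak sequential cluster points of $\{y_k\}$ lie in $X$. Then $\{y_k\}$ converges weakly to a point of $X$.*

The next result is used only for strong convergence, as it is in [6].

**Lemma 2.2** ([15]). *If $\mathcal P$ is $\eta$-strongly pseudo-monotone and Lipschitz continuous on $C$, then (1) has exactly one solution.*

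## 3. Main results

### 3.1. The algorithm

Fix $\delta\in\big[\frac{\sqrt5-1}{2},1\big)$ and $\theta\in\big(-\frac12,0\big]$ with

$$\rho:=\delta(1+\delta)(1+\theta)\ge1. \tag{6}$$

---

**Algorithm 1** ([6, Algorithm 3])

1. Take $\lambda_0,\bar\lambda>0$ and $x_0,w_0,y_0,y_1\in C$. Put $\theta_0=1$ and $k=1$.

2. Set
$$\lambda_k=\min\left\{\rho\lambda_{k-1},\ \frac{\theta_{k-1}}{4\delta\lambda_{k-1}}\frac{\|y_k-y_{k-1}\|^2}{\|\mathcal Py_k-\mathcal Py_{k-1}\|^2},\ \bar\lambda\right\},\qquad\theta_k=\frac{\lambda_k}{\delta\lambda_{k-1}}. \tag{7}$$

3. Set
$$\begin{cases}x_k=(1-\delta)y_k+\delta w_{k-1},\\ w_k=x_k+\theta(x_k-x_{k-1}),\\ y_{k+1}=P_C(w_k-\lambda_k\mathcal Py_k).\end{cases} \tag{8}$$

4. Increase $k$ by one and return to step 2.

---

The second entry of the minimum in (7) is read as $+\infty$ when $\mathcal Py_k=\mathcal Py_{k-1}$. Thus all $\lambda_k$ and $\theta_k$ are positive. Note also that $y_k\in C$ for all $k$.

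The hypotheses are those of [6, Assumption 3.2].

**Assumption 3.1.**

(a) $S_D\ne\emptyset$.

(b) $\mathcal P$ is Lipschitz continuous on each bounded subset of $C$.

(c) If $\{v_j\}\subset C$ and $v_j\rightharpoonup v$, then $\|\mathcal Pv\|\le\liminf_j\|\mathcal Pv_j\|$.

(d) $\mathcal P$ is quasi-monotone on $H$.

**Remark 3.2.** By the definition of $\theta_k$, the first two entries of the minimum in (7) give, for $k\ge1$,

$$\theta_k\le(1+\delta)(1+\theta),\qquad 2\lambda_k\|\mathcal Py_k-\mathcal Py_{k-1}\|\le\sqrt{\theta_k\theta_{k-1}}\,\|y_k-y_{k-1}\|. \tag{9}$$

**Lemma 3.3.** *If Assumption 3.1(b) holds and $\{y_k\}$ is bounded, then $\inf_k\lambda_k>0$ and $\inf_k\theta_k>0$.*

**Proof.** Let $L>0$ be a Lipschitz constant of $\mathcal P$ on $\{y_k\}$, and let $k\ge3$. Since $\theta_{k-1}/\lambda_{k-1}=1/(\delta\lambda_{k-2})\ge1/(\delta\bar\lambda)$, the second entry in (7) is at least $c:=1/(4\delta^2L^2\bar\lambda)$. The other two entries are at least $\lambda_{k-1}$. By induction $\lambda_k\ge\min\{\lambda_2,c\}$, and $\theta_k\ge\lambda_k/(\delta\bar\lambda)$. □

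### 3.2. Weak and strong convergence

For $u\in C$ and $k\ge1$, put

$$d_k:=\frac{\theta_{k-1}}2\|y_k-y_{k-1}\|^2,\qquad E_k(u):=\frac{\|x_k-u\|^2-\theta\|x_{k-1}-u\|^2}{1-\delta}+d_k.$$

Since $\theta\le0$, we have $E_k(u)\ge\|x_k-u\|^2$.

**Lemma 3.4.** *For all $u\in C$ and $k\ge2$,*

$$\theta_k\|x_k-y_k\|^2+2\lambda_k\langle\mathcal Py_k,y_k-u\rangle\le E_k(u)-E_{k+1}(u). \tag{10}$$

**Proof.** We split $y_k-u=(y_k-y_{k+1})+(y_{k+1}-u)$ and estimate both parts with the following instance of (5):

$$\lambda_n\langle\mathcal Py_n,y_{n+1}-v\rangle\le\langle w_n-y_{n+1},y_{n+1}-v\rangle,\quad\forall v\in C,\ n\ge1. \tag{11}$$

For the first part, take $n=k-1$ and $v=y_{k+1}$, and multiply by $\lambda_k/\lambda_{k-1}=\delta\theta_k$. As $\delta(w_{k-1}-y_k)=x_k-y_k$, this gives

$$\lambda_k\langle\mathcal Py_{k-1},y_k-y_{k+1}\rangle\le\theta_k\langle x_k-y_k,y_k-y_{k+1}\rangle.$$

By (9), $2\lambda_k\langle\mathcal Py_k-\mathcal Py_{k-1},y_k-y_{k+1}\rangle\le2\sqrt{d_kd_{k+1}}\le d_k+d_{k+1}$. Hence

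$$\begin{aligned}2\lambda_k\langle\mathcal Py_k,y_k-y_{k+1}\rangle&\le2\theta_k\langle x_k-y_k,y_k-y_{k+1}\rangle+d_k+d_{k+1}\\&=\theta_k\|x_k-y_{k+1}\|^2-\theta_k\|x_k-y_k\|^2+d_k-d_{k+1}.\end{aligned} \tag{12}$$

For the second part, consider

$$q(w):=\frac{\|w-u\|^2}{1-\delta}-(1+\delta)\|w-y_{k+1}\|^2.$$

This is $\frac{\delta^2}{1-\delta}\|w\|^2$ plus an affine function, so $q$ is convex. With $p=y_{k+1}-u$ and $e=w_k-y_{k+1}$, we have $w_k-u=p+e$ and $x_{k+1}-u=p+\delta e$. Therefore

$$q(w_k)-\frac{\|x_{k+1}-u\|^2}{1-\delta}=\frac{\|p+e\|^2-\|p+\delta e\|^2}{1-\delta}-(1+\delta)\|e\|^2=2\langle e,p\rangle.$$

Now $w_k=(1+\theta)x_k+(-\theta)x_{k-1}$ is a convex combination. So (11) with $n=k$ and $v=u$, followed by Jensen's inequality, yields

$$\begin{aligned}2\lambda_k\langle\mathcal Py_k,y_{k+1}-u\rangle&\le(1+\theta)q(x_k)-\theta q(x_{k-1})-\frac{\|x_{k+1}-u\|^2}{1-\delta}\\&\le\frac{(1+\theta)\|x_k-u\|^2-\theta\|x_{k-1}-u\|^2-\|x_{k+1}-u\|^2}{1-\delta}-\theta_k\|x_k-y_{k+1}\|^2.\end{aligned} \tag{13}$$

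In the last line we used $\theta_k\le(1+\delta)(1+\theta)$ and dropped the nonpositive term $\theta(1+\delta)\|x_{k-1}-y_{k+1}\|^2$. The sum of (12) and (13) is (10). □

**Lemma 3.5.** *Under Assumption 3.1(a) and (b), $x_k-y_k\to0$, the limit $\lim_k\|y_k-z\|$ exists for each $z\in S_D$, and*

$$\limsup_{k\to\infty}\langle\mathcal Py_k,y_k-u\rangle\le0,\quad\forall u\in C. \tag{14}$$

**Proof.** Let $z\in S_D$, so that $\langle\mathcal Py_k,y_k-z\rangle\ge0$. By (10), the nonnegative sequence $\{E_k(z)\}_{k\ge2}$ is nonincreasing, hence convergent, and $\theta_k\|x_k-y_k\|^2\to0$. In particular $\{x_k\}$ is bounded, and by the first two lines of (8) so are $\{w_k\}$ and $\{y_k\}$. Lemma 3.3 now gives $x_k-y_k\to0$.

Eliminating $w_k$ from the first two lines of (8), we find

$$x_{k+1}-x_k=\theta(x_k-x_{k-1})+\frac{1-\delta}{\delta}(y_{k+1}-x_{k+1}).$$

The finite number $\ell:=\limsup_k\|x_{k+1}-x_k\|$ thus satisfies $\ell\le|\theta|\ell$, so $\ell=0$. Hence $y_{k+1}-y_k\to0$, and $d_k\to0$ by (9). As the iterates are bounded, it follows that

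$$E_k(u)=\frac{1-\theta}{1-\delta}\|y_k-u\|^2+o(1),\quad\forall u\in C. \tag{15}$$

For $u=z$, this shows that $\lim_k\|y_k-z\|$ exists. For any $u\in C$, it shows that $E_k(u)-E_{k+1}(u)\to0$. Then (10) and $\inf_k\lambda_k>0$ give (14). □

The next lemma does not involve the algorithm.

**Lemma 3.6.** *Let the continuous operator $\mathcal P$ be quasi-monotone on $H$. If $v_j\rightharpoonup v$ and $\langle\mathcal Pu,v-u\rangle>0$, then there is $r>0$ such that*

$$r\|\mathcal Pv_j\|\le\langle\mathcal Pv_j,v_j-u\rangle\quad\text{for all large }j. \tag{16}$$

**Proof.** Since $\{v_j\}$ is bounded and $\mathcal P$ is continuous at $u$, we have $\langle\mathcal Pw,v_j-w\rangle\to\langle\mathcal Pu,v_j-u\rangle$ as $w\to u$, uniformly in $j$. Also $\langle\mathcal Pu,v_j-u\rangle\to\langle\mathcal Pu,v-u\rangle>0$. So there are $r>0$ and $j_0$ such that $\langle\mathcal Pw,v_j-w\rangle>0$ whenever $\|w-u\|\le r$ and $j\ge j_0$. For these $w$ and $j$, quasi-monotonicity gives $\langle\mathcal Pv_j,v_j-w\rangle\ge0$, that is,

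$$\langle\mathcal Pv_j,w-u\rangle\le\langle\mathcal Pv_j,v_j-u\rangle.$$

Taking the supremum over $\|w-u\|\le r$ proves (16). □

We can now prove the main theorem.

**Theorem 3.7** ([6, Theorem 3.8]). *Suppose that Assumption 3.1(a)–(d) holds and that $\mathcal Px\ne0$ for all $x\in C$. Then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 1 converge weakly to the same point of $S_D\subset S$.*

**Proof.** Let $y_{k_j}\rightharpoonup v$. Then $v\in C$, because $C$ is closed and convex. If $v\notin S_D$, some $u\in C$ satisfies $\langle\mathcal Pu,v-u\rangle>0$. Then Assumption 3.1(c), (16) and (14) give

$$0<r\|\mathcal Pv\|\le r\liminf_{j\to\infty}\|\mathcal Py_{k_j}\|\le\limsup_{j\to\infty}\langle\mathcal Py_{k_j},y_{k_j}-u\rangle\le0,$$

which is impossible. So every weak sequential cluster point of $\{y_k\}$ lies in $S_D$. By Lemmas 3.5 and 2.1, $\{y_k\}$ converges weakly to a point of $S_D$. Since $x_k-y_k\to0$, the sequence $\{x_k\}$ has the same weak limit. □

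**Remark 3.8.**

(i) Condition (c) and the absence of zeros serve only to ensure that $\liminf_j\|\mathcal Py_{k_j}\|>0$. Under (a), (b) and (d) alone, the proof therefore shows that either $\liminf_k\|\mathcal Py_k\|=0$, or $\{x_k\}$ and $\{y_k\}$ converge weakly to a point of $S_D$.

(ii) The proof avoids two steps of [6] that need further justification. First, [6, (47)] infers $y_{k+1}-x_k\to0$ from a term with coefficient $\theta_k-(1+\delta)(1+\theta)$, which vanishes whenever $\lambda_k=\rho\lambda_{k-1}$. We discard that term. Second, [6, (59)] applies a Lipschitz bound at points that may lie outside $C$. Lemma 3.6 needs only the standing continuity of $\mathcal P$.

Strong convergence is another consequence of (14).

**Theorem 3.9** ([6, Theorem 3.11]). *If $\mathcal P$ is $\eta$-strongly pseudo-monotone and Lipschitz continuous on $C$, then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 1 converge strongly to the unique solution of (1).*

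**Proof.** Let $z$ be the solution given by Lemma 2.2. Strong pseudo-monotonicity gives $\langle\mathcal Pu,u-z\rangle\ge\eta\|u-z\|^2$ for all $u\in C$. Thus $z\in S_D$, and Lemma 3.5 applies. By (14),

$$\eta\limsup_{k\to\infty}\|y_k-z\|^2\le\limsup_{k\to\infty}\langle\mathcal Py_k,y_k-z\rangle\le0.$$

Hence $y_k\to z$, and $x_k\to z$ because $x_k-y_k\to0$. □

## 4. Conclusion

Under the hypotheses of [6], the weak convergence of the Golden Ratio Algorithm with backward inertial step rests on two inequalities and Opial's lemma. The energy inequality (10) absorbs the inertia by convexity and needs no monotonicity. The ball estimate (16) contains the only use of quasi-monotonicity. Since (16) does not depend on the iteration, it can replace the case analysis for any other method whose iterates lie in $C$ and satisfy (14), provided that $\mathcal P$ is continuous and quasi-monotone on $H$.
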